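\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\CRPS}{\mathrm{CRPS}}
\newcommand{\ind}{\mathbf{1}}

\title{Consistency of the stacked Gibbs posterior via the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic forecasts from several models are often merged in a linear pool
whose weights are learned from data. The stacked Gibbs posterior of Wadsworth
and Niemi is a distribution on these weights, built from the continuous ranked
probability score. They showed that, for independent and identically
distributed data, it concentrates at the weights of smallest risk. Their proof
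relies on a uniform law of large numbers and on a general consistency theorem
for Gibbs posteriors. In this manuscript we give a short proof which needs
neither. Up to an additive constant, the empirical risk is the squared $L^2$
distance from the pool to the empirical distribution function. The triangle
inequality therefore controls all weights at once, and the only probabilistic
estimate left is the variance of a binomial proportion. The proof gives a
finite sample bound and places no condition on the component forecasts.
\end{abstract}

\section{Introduction}

When several forecasts of one quantity are available, a standard way to use all
of them is to take a weighted average of their distributions, known as a
\textit{linear pool} \citep{stone1961}. The weights may be chosen to optimize a
proper scoring rule \citep{gneiting2007,yao2018}. \citet{wadsworth2025} instead
place a Gibbs posterior on the weights, with the continuous ranked probability
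score (CRPS) as the loss, and call the result the \textit{stacked Gibbs
posterior} (SGP). Their main theorem says that the SGP is consistent at the
risk minimizer.

Their proof checks the hypotheses of a general theorem of
\citet[section 3.2]{martin2022}. One of these is a uniform law of large
numbers, which they obtain from lemma 2.4 of \citet{newey1994} after using the
kernel representation of the CRPS to find an integrable envelope. Other tools
could be substituted. \citet[theorem 3]{miller2021} derives concentration from
pointwise convergence of real valued risks together with equicontinuity or
convexity. The CRPS of a pool is also quadratic in the weights
\citep{allen2025}, so when the risk is finite one could apply a law of large
numbers to each coefficient. Each of these routes needs both a limit theorem
for the losses and control of how the losses vary with the weights.

A second line of work treats estimation as the minimization of a distance to
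the empirical distribution. The use of the triangle inequality for this purpose
goes back to \citet{wolfowitz1957}. It has been applied to minimum maximum mean
discrepancy (MMD) estimators \citep{cherief2022} and to approximate Bayesian
computation under misspecification \citep{bernton2019,frazier2020}. Closest to
our argument is \citet{cherief2020}, where a Gibbs posterior based on the MMD
of a bounded kernel is studied with a variance calculation, the triangle
inequality and a variational formula. Their bound has a factor of 8 in front of
the approximation error, so it does not give concentration at the best
approximation when the model is wrong. \citet[theorem 2]{pacchiardi2022} do
obtain concentration under misspecification, for bounded kernels and for the
energy score on a bounded sample space, and \citet{farahi2026} obtain it for an
MMD pseudo-posterior through uniform control of the loss.

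In this manuscript, we prove the theorem of \citet{wadsworth2025} by the
minimum distance approach. The individual ingredients are classical, including
the closing comparison of the numerator and denominator of the posterior
\citep{schwartz1965,berk1966}. Our contribution is to observe that the SGP
should be analyzed through the \textit{square root} of the risk, after a
constant has been removed. On that scale the sampling error at every weight
vector is bounded by one random number, whose second moment is known exactly.
No law of large numbers, envelope or general posterior theorem is then needed.

Section \ref{sec:pool} sets out the notation. Section \ref{sec:sgp} rewrites
the SGP in terms of a distance and states the theorem, and section
\ref{sec:disc} compares the two proofs. Complete proofs are in the appendix.

\section{Linear pools and their scores} \label{sec:pool}

Let $P_1,\dots,P_C$ be fixed cumulative distribution functions (CDFs) on the
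real line. We take $C\ge 2$, since with one forecast there are no weights to
learn. For $\omega=(w_1,\dots,w_C)$ in the simplex
$\Omega=\{\omega: w_c\ge 0,\ \sum_c w_c=1\}$, the linear pool is
$\bar P_\omega=\sum_c w_cP_c$. We write $d$ for the Euclidean distance on
$\Omega$. A forecast with CDF $P$ is scored at the outcome $y$ by
\[
  \CRPS(P,y)=\int_{-\infty}^{\infty}\bigl(P(x)-\ind(y\le x)\bigr)^2\,dx .
\]

As in section 3.3 of \citet{wadsworth2025}, the data $y_1,y_2,\dots$ are
independent and identically distributed (i.i.d.) copies of a random variable
$Y$ with law $\mathcal L$ and $E|Y|<\infty$. The risk and the empirical risk
are
\[
  G(\omega)=E\bigl[\CRPS(\bar P_\omega,Y)\bigr],\qquad
  G_n(\omega)=\frac1n\sum_{i=1}^n\CRPS(\bar P_\omega,y_i).
\]
Nothing is assumed about the components $P_c$, so both functions take values in
$[0,\infty]$. We use the convention $e^{-\infty}=0$.

\section{Stacked Gibbs posterior} \label{sec:sgp}

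Given a prior probability distribution $\pi$ on $\Omega$ and a learning rate
$\eta>0$, the SGP is
\begin{equation} \label{eq:sgp}
  \pi_n^{(\eta)}(d\omega)\propto\exp\{-\eta nG_n(\omega)\}\,\pi(d\omega).
\end{equation}

\subsection{The risk as a squared distance}

Let $F$ be the CDF of $Y$, and let $F_n(x)=n^{-1}\sum_{i=1}^n\ind(y_i\le x)$ be
the empirical CDF. With $\|f\|=(\int f(x)^2\,dx)^{1/2}\in[0,\infty]$, define
\[
  r(\omega)=\|\bar P_\omega-F\|,\qquad
  r_n(\omega)=\|\bar P_\omega-F_n\|,\qquad
  V=\int F(1-F)\,dx,\qquad V_n=\int F_n(1-F_n)\,dx .
\]
The identities in proposition \ref{prop:dist} are well known. The first two say
that the divergence associated with the CRPS is the squared $L^2$ distance
between CDFs \citep{gneiting2007,thorarinsdottir2013}, and the third is the
counterpart of lemma 5 of \citet{cherief2020}. They are proved in appendix
\ref{app:dist}.

\begin{proposition} \label{prop:dist}
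The quantities $V$ and $V_n$ are finite, and
\begin{equation} \label{eq:dist}
  G(\omega)=r(\omega)^2+V,\qquad
  G_n(\omega)=r_n(\omega)^2+V_n,\qquad
  E\|F_n-F\|^2=V/n .
\end{equation}
\end{proposition}

Since $V_n$ does not depend on $\omega$, it cancels on normalizing
(\ref{eq:sgp}), which leaves
\begin{equation} \label{eq:sgp_dist}
  \pi_n^{(\eta)}(d\omega)\propto\exp\{-\eta n\,r_n(\omega)^2\}\,\pi(d\omega).
\end{equation}
The functions $r$ and $r_n$ measure the distance from the same pool to two
nearby points, $F$ and $F_n$. By the triangle inequality, which holds also when
a norm is infinite,
\begin{equation} \label{eq:tri}
  r_n(\omega)\le r(\omega)+\|F_n-F\|
  \quad\text{and}\quad
  r(\omega)\le r_n(\omega)+\|F_n-F\|
  \qquad\text{for all }\omega\in\Omega .
\end{equation}
This takes the place of the uniform law of large numbers.

\subsection{SGP consistency}

\begin{definition}
The SGP is consistent at $\omega^*$ if, for each $\epsilon>0$, the posterior
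mass $\pi_n^{(\eta)}(\{\omega:d(\omega,\omega^*)>\epsilon\})$ tends to $0$ in
$\mathcal L$-probability as $n\to\infty$.
\end{definition}

The first conclusion of theorem \ref{thm:cons} is theorem 1 of
\citet{wadsworth2025}. The second is the bound from which we deduce it. The
proof is in appendix \ref{app:cons}.

\begin{theorem} \label{thm:cons}
Suppose that $\omega^*$ is the only minimizer of $G$ on $\Omega$ and that
$\pi(\{\omega:G(\omega)-G(\omega^*)<\delta\})>0$ for every $\delta>0$. Then,
for any $\eta>0$, the SGP is consistent at $\omega^*$. More precisely, for each
$\epsilon>0$ there are constants $t,b>0$, not depending on $n$ or $\eta$, such
that
\begin{equation} \label{eq:bound}
  \pi_n^{(\eta)}(\{\omega:d(\omega,\omega^*)>\epsilon\})
  \le b^{-1}e^{-5\eta nt^2}
  \qquad\text{whenever }\|F_n-F\|\le t,
\end{equation}
and this event has probability at least $1-V/(nt^2)$.
\end{theorem}

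The implication (\ref{eq:bound}) is deterministic and holds for all $\eta$ at
once. It therefore also covers dependent data and learning rates tuned on the
sample, as shown in appendix \ref{app:erg}.

\begin{corollary} \label{cor:erg}
The SGP remains consistent at $\omega^*$ if, in theorem \ref{thm:cons}, the
data are only stationary and ergodic with marginal law $\mathcal L$, and $\eta$
is replaced by positive functions $\eta_n$ of the data such that
$n\eta_n\to\infty$ in probability.
\end{corollary}

\section{Discussion} \label{sec:disc}

Our proof shares two elementary steps with the original. One is the compactness
argument that separates $\omega^*$ from distant weights. The other is a bound
on a ratio of integrals, which in the original lies inside the cited theorem of
\citet{martin2022} and here is one displayed line. The kernel representation,
the envelope and the uniform law of large numbers are all replaced by
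(\ref{eq:dist}) and (\ref{eq:tri}). The only outside facts used for theorem
\ref{thm:cons} are Tonelli's theorem, Fatou's lemma, the triangle and Markov
inequalities, and the existence of a minimum for a lower semicontinuous
function on a compact set.

No generality is lost. The minimizer may lie on the boundary of the simplex,
the prior need not have a density, and the data may be unbounded and need not
come from any pool. The envelope in the original proof is finite only when
every component has a finite mean. Our argument also covers Cauchy components,
and even components of infinite risk.

The argument does depend on the distance form of the CRPS, so it says nothing
about the logarithmic score. Like the original theorem, it treats fixed
components and an undiscounted risk. The dynamic version of the SGP in
\citet{wadsworth2025} is not addressed.

\section{Appendix: Proofs of proposition \ref{prop:dist}, theorem
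\ref{thm:cons} and corollary \ref{cor:erg}}

\subsection{Proof of proposition \ref{prop:dist}} \label{app:dist}

\begin{proof}
If $Z$ has CDF $Q$, then $\ind(Z\le x)$ is Bernoulli with mean $Q(x)$, so
\[
  E\bigl(\bar P_\omega(x)-\ind(Z\le x)\bigr)^2
  =\bigl(\bar P_\omega(x)-Q(x)\bigr)^2+Q(x)\bigl(1-Q(x)\bigr).
\]
Integrate over $x$, using Tonelli's theorem. The choices $Q=F$ and $Q=F_n$ give
the first two identities. They also give finiteness of $V$ and $V_n$, because
$\int Q(1-Q)\le\int_{-\infty}^0Q+\int_0^\infty(1-Q)=E|Z|$. Finally, $nF_n(x)$
is binomial, so $E(F_n(x)-F(x))^2=F(x)(1-F(x))/n$, and integrating over $x$
gives the third identity.
\end{proof}

\subsection{Proof of theorem \ref{thm:cons}} \label{app:cons}

\begin{proof}
By (\ref{eq:dist}), $\omega^*$ is the only minimizer of $r$, and in particular
$r^*=r(\omega^*)$ is finite. Fatou's lemma shows that $r$ is lower
semicontinuous, so it attains its minimum on the compact set
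$A=\{\omega\in\Omega:d(\omega,\omega^*)\ge\epsilon\}$, which we may assume is
nonempty. That minimum exceeds $r^*$. Hence there is a $t>0$ with
$r\ge r^*+4t$ on $A$. The set
\[
  B=\{\omega:r(\omega)<r^*+t\}=\{\omega:G(\omega)-G(\omega^*)<2r^*t+t^2\}
\]
has prior mass $b>0$ by hypothesis. Since $\|F_n-F\|$ is almost surely finite,
so is $r_n$ on $B$, and the normalizing constant in (\ref{eq:sgp_dist}) is
positive.

Suppose that $\|F_n-F\|\le t$. By (\ref{eq:tri}), $r_n\ge r^*+3t$ on $A$ and
$r_n\le r^*+2t$ on $B$. Therefore
\[
  \pi_n^{(\eta)}(A)
  \le\frac{\int_Ae^{-\eta nr_n^2}\,d\pi}{\int_Be^{-\eta nr_n^2}\,d\pi}
  \le\frac{e^{-\eta n(r^*+3t)^2}}{b\,e^{-\eta n(r^*+2t)^2}}
  \le b^{-1}e^{-5\eta nt^2},
\]
which proves (\ref{eq:bound}). By Markov's inequality and (\ref{eq:dist}),
$\Pr(\|F_n-F\|>t)\le V/(nt^2)$. Both bounds tend to $0$ as $n\to\infty$, so the
SGP is consistent at $\omega^*$.
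\end{proof}

\subsection{Proof of corollary \ref{cor:erg}} \label{app:erg}

\begin{proof}
Independence was used only to compute $E\|F_n-F\|^2$. For stationary data,
$E(F_n(x)-F(x))^2\le F(x)(1-F(x))$ by the Cauchy--Schwarz inequality, so
$E\|F_n-F\|^2\le V$ and the SGP is again well defined. The mean ergodic theorem
states that the averages of a square integrable stationary ergodic sequence
converge in mean square to its expectation. Applied to $\ind(y_i\le x)$, it
gives $E(F_n(x)-F(x))^2\to0$ for each $x$. Dominated convergence then yields
$E\|F_n-F\|^2\to0$. Thus (\ref{eq:bound}) applies, with $\eta=\eta_n$, on an
event whose probability tends to $1$, and its right side tends to $0$ in
probability.
\end{proof}

\end{document}
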